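\documentclass[pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Lem}{Lemma}
\newtheorem{The}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem*{Rem}{Remark}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\hb}{\tfrac12\log 2}
\newcommand{\EE}{\mathbf{E}}

\begin{document}

\title{Half a Bit per Event: Sharp Lower Bounds on the\\
Bound Information of Continuous-time Renewal Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Marzen and Crutchfield derived closed forms for the entropy rate and the bound
information rate of continuous-time renewal processes. We show how the first
constrains the second. Suppose that interevent densities converge weakly to a
limiting density, all with finite means, while their entropies tend to
$-\infty$. Then the bound information per event asymptotically exceeds that of
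the limit by at least half a bit, and no larger constant holds for all limits.
No smoothness is assumed. Among processes obeying a fixed bound on the
probability of short intervals, this gives a threshold. If bound information per
event is capped below $0.5$ bits, the firing rate determines the entropy per
event up to a bounded error. If the cap is $0.598$ bits, every finite-sample
estimator of the entropy rate can err arbitrarily badly. Finally, for
nondecreasing hazard rates we find the exact joint range of the two quantities.
Its boundary is traced by the Poisson process with a dead time.
\end{abstract}

\maketitle

\section{Introduction}

Two questions arise once the information measures of a renewal process are
available in closed form:
\begin{itemize}
\item How little bound information can a highly predictable renewal process
have?
\item How much does it need in order to hide its predictability below every
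fixed time resolution?
\end{itemize}
The bound information rate $b_\mu$ is the part of the entropy rate $h_\mu$ that
remains relevant to the future \cite{James,Abdallah}. Its continuous-time limit
was studied for model neurons in Ref.~\cite{MDC}. Marzen and Crutchfield
\cite{MC} then derived it directly from continuous-time causal states and
proposed their formulae as a basis for binless estimation; see also
Ref.~\cite{MC2}. To our knowledge, the only general lower bound on record is
$b_\mu\ge0$.

The questions lead to the entropy gained by adding two independent intervals.
By the entropy power inequality this gain is at least half a bit \cite{Stam}.
Much is known about distributions that nearly attain that value
\cite{KM,GKM}, including $L^1$ stability without moment assumptions \cite{EGK}.
There are also versions of the inequality for discrete variables
\cite{Tao,Wang} and for compact groups \cite{GKSW,Modulo}. We need a statement
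that applies far from equality. Along a weakly convergent sequence,
semicontinuity and the entropy power inequality bound the gain below by the
\emph{maximum} of half a bit and the gain of the limit. We prove that, when the
entropies tend to $-\infty$, it is bounded below by their \emph{sum}. The
closest precedents we know are Tao's use of an inverse theorem together with the
entropy power inequality \cite{Tao}, and the structure theorem of Eberhard,
Green, and Manners for integer sets of doubling less than four \cite{EGM}.

The mechanism is as follows. A very predictable renewal process with bounded
$b_\mu$ per event must lock its intervals to a fast clock. Since the intervals
have a density, they jitter about the clock's ticks. The jitter acts as a second
real coordinate, and it costs half a bit however small it is.

Section~\ref{sec:bg} fixes notation. Section~\ref{sec:clock} finds the clock and
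proves the half-bit bound. Section~\ref{sec:comb} constructs processes showing
that the constant is optimal and draws the consequences for estimation.
Section~\ref{sec:ifr} answers the first question exactly for nondecreasing
hazard rates.

\section{Background and Notation}
\label{sec:bg}

An \emph{interevent density} is a probability density $\phi$ on $(0,\infty)$
with finite mean $1/\mu$. Its survival function is
$\Phi(t)=\int_t^\infty\phi$. Throughout, $T$ and $T'$ are independent intervals
and $S=T+T'$. Angle brackets denote expectation, $D$ is relative entropy, $H$ is
discrete entropy, and $h$ is differential entropy. Logarithms are natural, so
half a bit is $\hb$.

\subsection{Informational architecture}

Section V of Ref.~\cite{MC} obtains the single-measurement entropy rate, the
entropy rate, the bound information rate, and the excess entropy:
\begin{gather}
H_0=\mu-\mu\log\mu,\qquad h_\mu=\mu\,h(\phi),\qquad
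b_\mu=\mu\av{\log\frac{\phi(T')}{\phi(S)}}-\mu,
\label{eq:rates}\\
\EE=\int_0^\infty\mu t\phi\log(\mu\phi)\,dt
   -2\int_0^\infty\mu\Phi\log(\mu\Phi)\,dt .
\label{eq:E}
\end{gather}
We adopt these closed forms as definitions. For $b_\mu$ we follow the derivation
in that section, since the entry in its summary table is misprinted. We also
combine its two logarithms into one expectation, which is always defined,
possibly as $+\infty$.

The other rates are $\rho_\mu=H_0-h_\mu$, the ephemeral rate
$r_\mu=h_\mu-b_\mu$, and the co-information rate $q_\mu=\rho_\mu-b_\mu$. All of
the rates are therefore fixed by $\mu$ and two numbers that do not depend on the
unit of time:
\begin{align*}
R(\phi)=\frac{\rho_\mu}{\mu}=1-\log\mu-h(\phi)
\qquad\text{and}\qquad
B(\phi)=\frac{b_\mu}{\mu}.
\end{align*}
We call $R$ the \emph{predictability} per event. It is the relative entropy of
$\phi$ from the exponential density of the same mean, so it vanishes only for a
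Poisson process.

\subsection{Bound information as a relative entropy}

A weak limit of densities need not have a density. So, for any law $\nu$ on
$[0,\infty)$ and independent $T,T'\sim\nu$, define:
\begin{align}
J(\nu)=I[T;S]\qquad\text{and}\qquad
K(\nu)=D\big(\mathrm{law}(T,S)\,\big\|\,\nu\otimes\nu\big)
      =J(\nu)+D(\nu*\nu\,\|\,\nu).
\label{eq:JK}
\end{align}
Relative entropy is jointly lower semicontinuous under weak convergence
\cite{Posner}. Hence both $J(\nu)$ and $D(\nu*\nu\|\nu)$ are weakly lower
semicontinuous in $\nu$. If $\nu$ has density $\phi$, then $(T,S)$ has density
$\phi(t)\phi(s-t)$, and Eq.~(\ref{eq:rates}) reads:
\begin{align}
B(\phi)=K(\phi)-1 .
\label{eq:BK}
\end{align}

\begin{Lem}\label{lem:one}
If $\nu$ has no atom at $0$, then $K(\nu)\ge1$.
\end{Lem}

\begin{proof}
Given $T=t$, the law of $S$ is carried by $(t,\infty)$. Its relative entropy
from $\nu$ is thus at least $-\log\nu((t,\infty))$. The variable
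$\nu((T,\infty))$ is stochastically no larger than a uniform variable on
$[0,1]$, and $-\int_0^1\log u\,du=1$.
\end{proof}

Next, a bound on $J$ makes a density roughly constant on the set where it
carries its mass.

\begin{Lem}\label{lem:flat}
Let $\phi$ be an interevent density with $J(\phi)\le\beta<\infty$. Put
$\psi=\phi*\phi$, $\iota=\log[\phi(T')/\psi(S)]$, and $a=\beta+2$. Then
$h=h(\phi)$ is finite, $J(\phi)=h(\psi)-h(\phi)$, and:
\begin{align*}
\av{e^{-\iota}}\le1,\qquad \av{|\iota|}\le a,\qquad
\av{|\log\phi(T)+h|}\le2a,\qquad \av{|\log\psi(S)+h|}\le3a .
\end{align*}
\end{Lem}

\begin{proof}
We have $\av{\iota}=J(\phi)$ and
$\av{e^{-\iota}}\le\iint\phi(t)\psi(t+t')\,dt\,dt'=1$. The negative part of
$\iota$ thus has mean at most $1$, which gives $\av{|\iota|}\le a$. Exchanging
$T$ and $T'$ and subtracting gives
$\av{|\log\phi(T)-\log\phi(T')|}\le2a$. By independence and Fubini's theorem,
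$\log\phi(T)$ is integrable. Jensen's inequality in $T'$ gives the third bound,
and the triangle inequality gives the fourth. Finally,
$\av{\iota}=h(\psi)-h(\phi)$.
\end{proof}

We use the entropy power inequality \cite{Stam} in the following form. If $X$
and $Y$ are independent bounded real variables with finite differential
entropies, then:
\begin{align}
h(X+Y)\ge\tfrac12h(X)+\tfrac12h(Y)+\hb .
\label{eq:EPI}
\end{align}

\section{Hidden clocks and their cost}
\label{sec:clock}

\subsection{Locking to a clock}

Write $e_\theta(t)=e^{2\pi i\theta t}$. When $\av{|e_\theta(T)-1|}$ is small,
most intervals lie close to a multiple of $1/\theta$. Every density has this
property at very low frequencies. The next lemma produces a frequency of order
at least $e^{-h}$.

Passing from small doubling to a nearly maximal Fourier coefficient is a known
step for finite sets \cite{GR}, and the first half of the proof is the usual
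large-spectrum calculation. The second half uses the fact that bounded mutual
information makes the channel from $T$ to $S$ nearly finite dimensional.

\begin{Lem}\label{lem:clock}
For all $\beta,\eta>0$ there is a $c(\beta,\eta)>0$ such that every interevent
density with $J(\phi)\le\beta$ admits a frequency $\theta$ with:
\begin{align*}
\theta\ge c(\beta,\eta)\,e^{-h(\phi)}\qquad\text{and}\qquad
\av{|e_\theta(T)-1|}\le\eta .
\end{align*}
\end{Lem}

\begin{proof}
Since $J$ is scale invariant, we may rescale time so that $h(\phi)=0$. Keep the
notation of Lemma~\ref{lem:flat} and set:
\begin{align*}
L=e^{14a},\qquad f=\phi\,\mathbf 1\{\phi\le L\},\qquad
\hat f(\theta)=\int f e_\theta .
\end{align*}

We first show that $\hat f$ is large at many frequencies. The set
$W=\{\psi\ge1/L\}$ has Lebesgue measure at most $L$. By Lemma~\ref{lem:flat} and
Markov's inequality, $\Pr(\phi(T)>L)\le2/14$ and $\Pr(S\notin W)\le3/14$. So
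$\int_Wf*f\ge1-7/14=1/2$. Plancherel's theorem and the Cauchy--Schwarz
inequality give:
\begin{align*}
\int|\hat f|^4=\int(f*f)^2\ge\frac1{4L}
\qquad\text{and}\qquad
\int|\hat f|^2=\int f^2\le L .
\end{align*}
Let $\Gamma=\{\theta:|\hat f(\theta)|\ge1/(3L)\}$. Its complement contributes at
most $1/(9L)$ to $\int|\hat f|^4$. As $|\hat f|\le1$, the measure of $\Gamma$ is
at least $1/(4L)-1/(9L)>1/(8L)$.

We now sort the functions $e_\theta$, $\theta\in\Gamma$, into boundedly many
clusters. Put $k(t,s)=f(s-t)/\psi(s)$. For $\phi$-almost every $t$:
\begin{align*}
\hat f(\theta)\,e_\theta(t)=\int k(t,s)\,e_\theta(s)\,\psi(s)\,ds .
\end{align*}
Set $\varepsilon=\eta/(18L)$ and $M=e^{a/\varepsilon}$. Let
$P:L^2(\psi)\to L^2(\phi)$ be the integral operator with kernel
$k\,\mathbf 1\{k\le M\}$. Since $f\le\phi$:
\begin{align*}
\|\hat f(\theta)e_\theta-Pe_\theta\|_{L^1(\phi)}
\le\iint_{k>M}\phi(t)f(s-t)\,ds\,dt\le\Pr(\iota>\log M)\le\varepsilon .
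\end{align*}
The Hilbert--Schmidt norm of $P$ is at most $M$. Keeping its
$d=\lceil M^2/\varepsilon^2\rceil$ largest singular values therefore gives an
operator $P_d$ with $\|P-P_d\|\le\varepsilon$. Since $e_\theta$ is a unit vector
of $L^2(\psi)$, it follows that:
\begin{align}
\|\hat f(\theta)e_\theta-P_de_\theta\|_{L^1(\phi)}\le2\varepsilon .
\label{eq:rank}
\end{align}

The vectors $P_de_\theta$ lie in a ball of radius $M$ in a subspace of
$L^2(\phi)$ of dimension at most $d$. The numbers $\hat f(\theta)$ lie in the
unit disk. So $\Gamma$ splits into at most $Q=Q(\beta,\eta)$ classes, on each of
which both vary by at most $\varepsilon$. For $\theta_1$ and $\theta_2$ in one
class, Eq.~(\ref{eq:rank}) gives:
\begin{align*}
\frac1{3L}\|e_{\theta_1}-e_{\theta_2}\|_{L^1(\phi)}
\le\|\hat f(\theta_1)e_{\theta_1}-\hat f(\theta_2)e_{\theta_2}\|_{L^1(\phi)}
 +|\hat f(\theta_1)-\hat f(\theta_2)|\le6\varepsilon .
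\end{align*}
That is, $\av{|e_{\theta_1-\theta_2}(T)-1|}\le\eta$. Some class has diameter at
least $1/(8LQ)$, and so contains a pair with
$\theta_1-\theta_2\ge1/(16LQ)$. We take this last number as $c(\beta,\eta)$.
\end{proof}

\subsection{The half-bit bound}

A locked interval splits into a tick count and an offset from the nearest tick.
When two intervals are added, these parts add separately. The tick counts carry
the entropy gain of the weak limit, and the offsets supply a further half bit.

\begin{The}\label{the:half}
Let interevent densities $\phi_n$ converge weakly to a probability law $\nu$ on
$[0,\infty)$, and suppose that $h(\phi_n)\to-\infty$. Then:
\begin{align*}
\liminf_{n\to\infty}J(\phi_n)\ge J(\nu)+\hb
\qquad\text{and}\qquad
\liminf_{n\to\infty}K(\phi_n)\ge K(\nu)+\hb .
\end{align*}
In particular, if $\nu$ has an interevent density $\phi$, then:
\begin{align}
\liminf_{n\to\infty}B(\phi_n)\ge B(\phi)+\hb .
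\label{eq:main}
\end{align}
\end{The}

\begin{proof}
The claim for $K$ follows from the one for $J$, by Eq.~(\ref{eq:JK}) and the
semicontinuity of $D(\nu*\nu\|\nu)$. Equation~(\ref{eq:BK}) then gives
Eq.~(\ref{eq:main}).

For $J$, we may assume that the lower limit is finite. Pass to a subsequence
that realizes it and has $J(\phi_n)\le\beta<\infty$. Apply
Lemma~\ref{lem:clock}, letting $\eta$ decrease to $0$ slowly enough with $n$.
This gives frequencies $\theta_n\to\infty$ such that
$\av{|e_{\theta_n}(T)-1|}\to0$ for $T\sim\phi_n$. Define:
\begin{align*}
A_n=\{t:\operatorname{dist}(\theta_nt,\mathbb Z)<1/4\},\qquad
\alpha_n=\int_{A_n}\phi_n,\qquad
\tilde\phi_n=\phi_n\mathbf 1_{A_n}/\alpha_n .
\end{align*}
Outside $A_n$ we have $|e_{\theta_n}-1|\ge\sqrt2$. Hence $\alpha_n\to1$.

We first discard the intervals outside $A_n$. Suppress the index $n$, let $G$ be
the event that both $T$ and $T'$ lie in $A$, and put
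$\delta=\Pr(G^c)=1-\alpha^2$. With $\iota$ as in Lemma~\ref{lem:flat}:
\begin{align*}
\av{\iota\mid G}
=\log\alpha+J(\tilde\phi)+D(\tilde\phi*\tilde\phi\,\|\,\phi*\phi)
\ge\log\alpha+J(\tilde\phi).
\end{align*}
If $\delta>0$, then Jensen's inequality and $\av{e^{-\iota}}\le1$ give
$\av{\iota\mid G^c}\ge\log\delta$. Therefore:
\begin{align}
J(\phi)\ge\alpha^2\big(J(\tilde\phi)+\log\alpha\big)+\delta\log\delta .
\label{eq:discard}
\end{align}
In particular $J(\tilde\phi)$ is finite, so Lemma~\ref{lem:flat} applies to
$\tilde\phi$.

Now let $U,U'\sim\tilde\phi$ be independent, and let $N$ and $N'$ be the
integers nearest to $\theta U$ and $\theta U'$. These are nonnegative with
finite mean, so $H(N)$ is finite. Both offsets are smaller than $1/4$, so $N+N'$
is the integer nearest to $\theta(U+U')$. Thus:
\begin{align*}
h(U)&=H(N)+h(U\mid N),\\
h(U+U')&=H(N+N')+h(U+U'\mid N+N')\ge H(N+N')+h(U+U'\mid N,N').
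\end{align*}
The entropies $h(U\mid N=j)$ are bounded above by $-\log(2\theta)$ and have a
finite average, so each is finite. Applying Eq.~(\ref{eq:EPI}) for each value of
$(N,N')$ and averaging gives $h(U+U'\mid N,N')\ge h(U\mid N)+\hb$. Hence:
\begin{align}
J(\tilde\phi_n)\ge H(N+N')-H(N)+\hb=J(\nu_n)+\hb,
\label{eq:split}
\end{align}
where $\nu_n$ is the law of $N/\theta_n$.

Finally, $|U-N/\theta_n|<1/(4\theta_n)\to0$, and the total variation distance
between $\tilde\phi_n$ and $\phi_n$ is $1-\alpha_n\to0$. So $\nu_n\to\nu$ weakly,
and $\liminf J(\nu_n)\ge J(\nu)$. Equations~(\ref{eq:discard}) and
(\ref{eq:split}) complete the proof.
\end{proof}

\section{Jittered combs}
\label{sec:comb}

\subsection{The constant is optimal}

One might expect unbounded predictability to require unbounded $B$. The proof
above suggests how to avoid this: multiply a smooth density by a fine comb with
narrow Gaussian teeth. The sum of two intervals has more jitter than either one,
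so we let the teeth widen as $t$ grows.

\begin{The}\label{the:comb}
Let $\phi$ be the unit-mean gamma density with integer shape $k\ge1$. There are
positive continuous interevent densities $\phi_n\to\phi$ weakly, with means
tending to $1$, such that $h(\phi_n)\to-\infty$, $\EE(\phi_n)\to\infty$, and:
\begin{align*}
\limsup_{n\to\infty}B(\phi_n)\le B(\phi)+\hb+\frac1{4k}<\infty .
\end{align*}
In the Poisson case $k=1$, the bound can be replaced by $\sqrt2-1$.
\end{The}

Letting $k$ grow shows that $\hb$ is the largest constant for which
Eq.~(\ref{eq:main}) holds.

\begin{proof}
Fix $\gamma\in[0,1]$, $m>1$, and $\sigma>0$. Let
$v(t)=\min\{m,\max\{1/m,t^\gamma\}\}$, and let $g_t$ be the centered Gaussian
density of variance $\sigma^2v(t)$. Define:
\begin{align}
w(t,z)=\sum_{j\in\mathbb Z}g_t(z+j)
\qquad\text{and}\qquad
\phi_\theta(t)=\frac{\phi(t)\,w(t,\theta t)}{c_\theta},
\label{eq:comb}
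\end{align}
where $c_\theta$ normalizes. The function $w$ is continuous and lies between two
positive constants. For each $t$, it is a probability density in
$z\in\mathbb R/\mathbb Z$.

We use a standard averaging fact. Let $F(t,z)$ be continuous on
$(0,\infty)^d\times(\mathbb R/\mathbb Z)^d$, with $\sup_z|F|$ integrable in $t$.
Then $\int F(t,\theta t)\,dt\to\iint F\,dz\,dt$ as $\theta\to\infty$. For
trigonometric polynomials in $z$ this is the Riemann--Lebesgue lemma. Fej\'er
approximation in $z$ and dominated convergence give the general case.

Take $T,T'\sim\phi$ and, given these, independent $Z\sim g_T$ and
$Z'\sim g_{T'}$. As $\theta\to\infty$, averaging shows that $c_\theta\to1$, that
$\phi_\theta\to\phi$ weakly, and that the means tend to $1$. Since $\log\phi(T)$
and $\log\phi(S)$ are integrable, it also gives:
\begin{align}
h(\phi_\theta)&\to h(\phi)-\av{\log w(T,Z)},\label{eq:hlim}\\
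B(\phi_\theta)&\to B(\phi)+\av{\log w(T,Z)}-\av{\log w(S,Z+Z')}.
\label{eq:Blim}
\end{align}

Given $T=t$, the mean of $-\log w(t,Z)$ is the entropy of $Z$ modulo $1$. This
is at most $h(g_t)$, since $w\ge g_t$. It is at least $h(g_t)-H([Z])$, where
$[Z]$ is the nearest integer to $Z$. The second moment of $[Z]$ is at most
$4\sigma^2m$. So, uniformly in $t$ as $\sigma\to0$:
\begin{align}
\av{\log w(T,Z)\mid T=t}=-\tfrac12\log\big(2\pi e\sigma^2v(t)\big)+o(1).
\label{eq:tooth}
\end{align}
The limit in Eq.~(\ref{eq:hlim}) therefore tends to $-\infty$ as $\sigma\to0$.
Moreover, $\Phi\le1$ in Eq.~(\ref{eq:E}) gives the general bound
$\EE\ge\mu\int t\phi\log\phi\,dt-\log\mu$. Hence:
\begin{align*}
\liminf_{\theta\to\infty}\EE(\phi_\theta)
\ge\av{T\log\phi(T)}+\av{T\log w(T,Z)},
\end{align*}
and the right side tends to $+\infty$ as $\sigma\to0$.

In Eq.~(\ref{eq:Blim}), however, $\sigma$ cancels. Using $w(S,\cdot)\ge g_S$ and
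Eq.~(\ref{eq:tooth}), we obtain:
\begin{align*}
\limsup_{\sigma\to0}\lim_{\theta\to\infty}B(\phi_\theta)
\le B(\phi)+\frac12\av{\log\frac{v(S)}{v(T)}+\frac{v(T)+v(T')}{v(S)}-1}.
\end{align*}
Now $1\le v(S)/v(T)\le S/T$. By dominated convergence, as $m\to\infty$ the last
term tends to:
\begin{align*}
\frac12\av{\gamma\log\frac ST+2\Big(\frac TS\Big)^\gamma-1}.
\end{align*}
The ratio $T/S$ has the $\mathrm{Beta}(k,k)$ law. For $\gamma=1$, the expression
equals $\frac12\sum_{j=k}^{2k-1}1/j\le\hb+1/(4k)$. For $k=1$, we have
$B(\phi)=0$ and the expression equals $(\gamma-1)/2+1/(\gamma+1)$. At
$\gamma=\sqrt2-1$ this is $\sqrt2-1$. To obtain $\phi_n$, choose $m$ large, then
$\sigma$ small, and then $\theta$ large.
\end{proof}

\subsection{A threshold for entropy-rate estimation}

Binless estimators \cite{Victor,MC} use exact event times, so they have no
built-in resolution. Can a cap on bound information take the place of a
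smoothness assumption and limit their error? We first exclude processes whose
events come almost entirely in tight bursts.

\begin{Def}
The class $\mathcal C(\beta)$ consists of the interevent densities with
$B(\phi)\le\beta$ and $\Pr(\mu T\le t)\le2\sqrt t$ for all $t>0$.
\end{Def}

\begin{Cor}\label{cor:threshold}
The class $\mathcal C(\beta)$ has the following two regimes.
\begin{enumerate}
\item If $\beta<\hb$, there is a finite $C_\beta$ such that
$H_0-\mu C_\beta\le h_\mu\le H_0$ throughout $\mathcal C(\beta)$.
\item If $\beta>\sqrt2-1$, then $R$ and $\EE$ are unbounded on
$\mathcal C(\beta)$. Moreover, for every $n$, every real-valued estimator
$\hat h$ based on $n$ independent intervals, and every $y>0$:
\begin{align*}
\sup_{\phi\in\mathcal C(\beta),\ 1/2\le\mu\le2}
\Pr\nolimits_\phi\big(\hat h-h_\mu>y\big)=1 .
\end{align*}
\end{enumerate}
\end{Cor}

\begin{proof}
Suppose the first claim fails. After rescaling, there are unit-mean
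$\phi_n\in\mathcal C(\beta)$ with $h(\phi_n)\to-\infty$. They are tight, so a
subsequence has a weak limit $\nu$. This satisfies $\nu([0,t))\le2\sqrt t$ and
so has no atom at $0$. Theorem~\ref{the:half} and Lemma~\ref{lem:one} give
$\beta+1\ge1+\hb$, a contradiction.

For the second claim, use Eq.~(\ref{eq:comb}) with $\phi(t)=e^{-t}$ and
$\gamma=\sqrt2-1$. Fix $m$ large and then $\sigma$ small. For all large
$\theta$, we have $B(\phi_\theta)<\beta$ and $1/2\le\mu\le2$, and the density of
$\mu T$ is bounded by a constant $V$ independent of $\theta$. This bound gives
$\Pr(\mu T\le t)\le2\sqrt t$ for $t\le4/V^2$. For larger $t$ the same inequality
holds once $\theta$ is large, because the distribution functions converge
uniformly to $1-e^{-t}\le\sqrt t$. Thus $\phi_\theta\in\mathcal C(\beta)$, and
decreasing $\sigma$ makes $R$ and $\EE$ as large as we please.

To defeat an estimator we randomize the frequency. Mixture arguments of this
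kind are standard; compare Ref.~\cite{Donoho}. Given $\varepsilon>0$, choose $x$
so that $\hat h>-x$ with probability greater than $1-\varepsilon$ under the
unit-rate Poisson process. Take $\sigma$ so small that $h_\mu<-x-y$ for all
large $\theta$. If $\theta$ is uniform on $[\Theta,2\Theta]$, the sample has
density:
\begin{align*}
e^{-t_1-\dots-t_n}\;\frac1\Theta\int_\Theta^{2\Theta}
c_\theta^{-n}\prod_{i=1}^nw(t_i,\theta t_i)\,d\theta .
\end{align*}
For almost every sample, the $t_i$ are linearly independent over $\mathbb Q$.
The flow $\theta\mapsto(\theta t_1,\dots,\theta t_n)$ is then equidistributed on
the torus, by the Kronecker--Weyl theorem. So the average tends to $1$ as
$\Theta\to\infty$. By Scheff\'e's lemma, the mixture converges in total
variation to the law of a Poisson sample. Hence there are arbitrarily large
$\theta$ for which $\hat h>-x$ with probability greater than $1-\varepsilon$.
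On that event, $\hat h-h_\mu>y$.
\end{proof}

\begin{Rem}
Some restriction on bursts is necessary. Let
$\phi(t)=(1-p)e^{-t}+p^3e^{-p^2t}$, a mixture of two exponentials with weights
$1-p$ and $p$. Then $\log[\phi(T')/\phi(S)]$ is at most $T$, and also at most
$3\log(1/p)+p^2S$. Use the first bound when $T$ comes from the fast component
and the second otherwise. This gives $B\le p+3p\log(1/p)$, which vanishes as
$p\to0$. Yet the mean is at least $1/p$ and
$h(\phi)\le\log2+1+2p\log(1/p)$, so $R\to\infty$.
\end{Rem}

\section{Refractory processes}
\label{sec:ifr}

The combs have rapidly oscillating hazard rates. A neuron that recovers steadily
after each spike cannot behave this way, and its bound information must grow
exponentially with its predictability.

\begin{Def}
An interevent density is \emph{refractory} if its hazard rate
$\lambda=\phi/\Phi$ is nondecreasing on $\{\Phi>0\}$. It is \emph{dead-time
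Poisson} if $\lambda$ vanishes before some $\tau\ge0$ and is constant
afterward.
\end{Def}

The dead-time Poisson process is the example that Ref.~\cite{MC} uses to
introduce eventually Poisson causal states. It turns out to be extremal.

\begin{The}\label{the:ifr}
Every refractory interevent density satisfies:
\begin{align}
b_\mu\ge\mu\big(e^{\rho_\mu/\mu}-1\big).
\label{eq:ifr}
\end{align}
When $b_\mu$ is finite, equality holds exactly for dead-time Poisson processes.
The finite pairs $(R,B)$ attained by refractory densities are $(0,0)$ and all
pairs with $R>0$ and $B\ge e^R-1$.
\end{The}

\begin{proof}
Assume that $B$ is finite. Then $\Phi>0$ everywhere, since otherwise $S$ leaves
the support of $\phi$ with positive probability. Put $\Lambda=-\log\Phi$,
$\tau=\inf\{t:\lambda(t)>0\}$, $Y=\log\lambda(T)$, and $Y'=\log\lambda(T')$.
Then $\phi=\lambda e^{-\Lambda}$, and $\Lambda(T)$ is a unit exponential
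variable.

We first check integrability. Since $J\le K<\infty$, Lemma~\ref{lem:flat} shows
that $\log\phi(T)$ is integrable. Hence so are $Y$ and $\log\phi(S)$. The
function $\chi=\frac12\lambda e^{-\Lambda/2}$ is a probability density, so
$\av{\chi(S)/\phi(T')}\le1$. Thus $\log\chi(S)$ has an integrable positive part.
As $0\le\Lambda/2=\log(2\chi/\phi)$ where $\phi>0$, both $\Lambda(S)$ and
$\log\lambda(S)$ are integrable.

Now $\av{Y}=1-h(\phi)$. Also, $\Phi=1$ before $\tau$ and $\Phi=\phi/\lambda$
after it, so $1/\mu=\int\Phi=\tau+\av{e^{-Y}}$. Writing $X=Y-\av{Y}$ and
$X'=Y'-\av{Y}$, we get:
\begin{align}
e^R=\tau e^{\av{Y}}+\av{e^{-X}}.
\label{eq:eR}
\end{align}
Let $u=\lambda(S)/\lambda(T')$. Splitting at $\tau$ in the same way gives:
\begin{align*}
\av{\Lambda(S)-\Lambda(T)}=\int_0^\infty\Phi(s)\av{\lambda(T+s)}ds
=\int_0^\tau\av{\lambda(T+s)}ds+\av{u}.
\end{align*}
Substituting $\phi=\lambda e^{-\Lambda}$ into Eq.~(\ref{eq:rates}) then yields:
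\begin{align*}
B=\int_0^\tau\av{\lambda(T+s)}ds+\av{u-1-\log u}.
\end{align*}
Monotonicity gives $\lambda(T+s)\ge e^Y$ and $\log u\ge\max\{0,X-X'\}$. Set
$F(x)=e^{|x|}-1-|x|$. By Jensen's inequality and symmetry:
\begin{align}
B\ge\tau e^{\av{Y}}+\tfrac12\av{F(X-X')}.
\label{eq:BF}
\end{align}

In particular, $\av{e^{|X|}}$ is finite. We next use a convexity argument
familiar from moment inequalities for independent sums; compare Ref.~\cite{CK}.
Since $F''(x)=e^{|x|}$ is convex and $X'$ is centered, the function
$G(x)=\av{F(x-X')}-F(x)$ has $G''\ge0$. So $\av{G(X)}\ge G(0)$, which is the
first inequality in:
\begin{align}
\tfrac12\av{F(X-X')}\ge\av{F(X)}\ge\av{e^{-X}-1+X}=\av{e^{-X}}-1 .
\label{eq:convex}
\end{align}
The second inequality holds pointwise and is strict where $X>0$.
Equations~(\ref{eq:eR})--(\ref{eq:convex}) give $B\ge e^R-1$.

Equality forces $X\le0$, and hence $X=0$, almost surely. The hazard rate is then
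a constant $\lambda_0$ after $\tau$. Conversely, in that case
$B=\lambda_0\tau$ and $e^R=1+\lambda_0\tau$.

It remains to fill the region. The case $R=0$ is Poisson, so fix $R>0$. For
$\kappa\ge1$, put:
\begin{align*}
p=\frac{R}{1+R+\log\kappa}
\qquad\text{and}\qquad
\tau=e^{R-p\log\kappa}-1+p-\frac p\kappa>0 .
\end{align*}
Let the hazard rate be $0$ until $\tau$, then $1$ for a duration $\log(1/p)$,
and then $\kappa$. We find $\av{Y}=p\log\kappa$ and
$1/\mu=e^{R-p\log\kappa}$, so the predictability is $R$ for every $\kappa$. By
dominated convergence, $B$ is finite and continuous in $\kappa$. It equals
$e^R-1$ at $\kappa=1$. By Eq.~(\ref{eq:BF}) it is at least
$p(1-p)(\kappa-1-\log\kappa)$, which diverges as $\kappa\to\infty$. Every
intermediate value is therefore attained.
\end{proof}

Co-information has no fixed sign in general. For a refractory process with
finite $b_\mu$, Eq.~(\ref{eq:ifr}) gives $q_\mu\le-\mu(e^R-1-R)$. So $q_\mu$ is
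strictly negative unless the process is Poisson.

\section{Conclusions}

The closed forms of Ref.~\cite{MC} constrain one another, and the strength of
the constraint depends on the hazard rate. When the hazard rate is
nondecreasing, $R$ nats of predictability per event require $e^R-1$ nats of
bound information, and the dead-time Poisson process attains this. With no shape
restriction, unbounded predictability can be hidden at fine time scales for a
finite price. That price is at least half a bit per event, and it approaches
half a bit for gamma limits of large shape.

For estimation, a cap on bound information is informative only when it is low.
On the classes $\mathcal C(\beta)$, the critical cap lies between $0.5$ and
$(\sqrt2-1)/\log2\approx0.598$ bits per event. We have not determined its exact
value, nor how $C_\beta$ grows as that value is approached. Our combs use
Gaussian teeth with power-law widths, and other tooth shapes may lower the upper
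estimate.

\end{document}
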